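# A short convergence proof for an infeasible Predictor-Corrector Interior Point method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pola and Sagastizábal proposed an infeasible predictor-corrector method for monotone linear complementarity problems. Their main theorem gives $O(n\sqrt nL)$ complexity and global convergence when the starting point dominates a solution. It adds Q-quadratic convergence of the path parameter when a strictly complementary solution exists. We give a short, self-contained proof, in which one inequality for the predictor direction yields both the complexity and the rate. For the two convergence statements, domination can be replaced by solvability. The line search is required to keep the iterates in the prescribed neighbourhood. The original proof assumes this too, and we show that the printed acceptance test must be corrected to ensure it.

**Key-words:** linear complementarity, infeasible interior points, predictor-corrector methods, polynomial complexity, quadratic convergence

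## 1 Introduction

Given $h\in\mathbb R^n$ and $Q,R\in\mathbb R^{n\times n}$, suppose we look for $y,s\in\mathbb R^n$ with

$$
y_is_i=0\quad(i=1,\dots,n),\qquad Qy+Rs=h,\qquad y,s\ge0. \tag{LCP}
$$

We assume throughout that the problem is *monotone*:

$$
Qu+Rv=0\quad\Longrightarrow\quad u^Tv\ge0. \tag{1}
$$

Convex quadratic programs can be put in this form. Motivated by one that arises in total-variation image denoising, Pola and Sagastizábal [9] introduced an algorithm for (LCP), called (PCIP). Their main result is [9, Theorem 9].

Its proof bounds the predictor direction twice, by different arguments. The bound for the complexity rests on results from [7] and [2]. The bound for the rate separates large variables from small ones as in [1], and rests on further lemmas from [2] and [3]. A separate local study of these two groups of variables is customary, see also [11] and [8].

We replace both arguments by Lemma 4 below. It controls the second-order term of the predictor by the product $(y-\bar y)(s-\bar s)$, where $(\bar y,\bar s)$ is any solution of the *equations* in (LCP), nonnegative or not. Taking a fixed solution gives the complexity. Taking an orthogonal projection of the iterate gives the rate. Nothing beyond (1) and elementary linear algebra is used. The closest antecedent we know for the local part is the work of Tseng [10], who derives superlinear convergence from error bounds on the distance to the solution set. Other borrowed ideas are credited where they occur.

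Section 2 states the algorithm and explains the correction to its line search. Complexity and global convergence are proved in § 3, and the quadratic rate in § 4.

Products, quotients, square roots and inequalities of vectors are componentwise, and $e=(1,\dots,1)^T$. A norm without a subscript is the Euclidean norm, or the operator norm it induces.

## 2 The infeasible predictor corrector algorithm

**Definition 1** Fix $\nu\in(0,0.1]$ and a starting triplet $(y^0,s^0,\mu_0)>0$ with $\nu\mu_0e\le y^0s^0\le\nu^{-1}\mu_0e$. Set $b=(h-Qy^0-Rs^0)/\mu_0$.

– The *neighbourhood* $\mathcal N$ consists of the triplets $(y,s,\mu)>0$ such that

$$
\mu\le\mu_0,\qquad Qy+Rs=h-\mu b,\qquad \nu\mu e\le ys\le\nu^{-1}\mu e .
$$

– A solution $(y^*,s^*)$ of (LCP) is *strictly complementary* if $y^*+s^*>0$.

– The starting point *dominates* $(y^*,s^*)$ if $(y^0,s^0)>(y^*,s^*)$. □

At a point of $\mathcal N$, the Newton system with parameter $\gamma\in\{0,1\}$ is

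$$
sd_y+yd_s=\gamma\mu e-ys,\qquad Qd_y+Rd_s=(1-\gamma)\mu b. \tag{2}
$$

We write $(d_y^c,d_s^c)$ for its solution when $\gamma=1$, and $(d_y^a,d_s^a)$ when $\gamma=0$. Both exist and are unique, by Lemma 2 below.

**Algorithm (PCIP)**

STEP 0 Choose $\mu_\infty\in[0,\mu_0)$ and set $k=0$.

STEP 1 **(correction)** At $(y,s,\mu)=(y^k,s^k,\mu_k)$, compute $(d_y^c,d_s^c)$ and

$$
\theta^c=\min\Big\{1,\ \frac{(1-\nu)\mu}{2\|d_y^cd_s^c\|_\infty}\Big\},
$$

with $\theta^c=1$ if the denominator vanishes. Replace $(y,s)$ by $(y+\theta^cd_y^c,\ s+\theta^cd_s^c)$.

STEP 2 **(prediction)** Compute $(d_y^a,d_s^a)$ at the new point.

STEP 3 **(affine stepsize)** With $\sigma=\nu^3/(\sqrt2\,n)$, set

$$
\eta=\frac{\|d_y^ad_s^a\|_\infty}{\sigma\mu},\qquad \hat\theta=\frac{2}{1+\sqrt{1+4\eta}} .
$$

Take $\theta^a=\hat\theta$, or any $\theta^a\in(\hat\theta,1)$ for which

$$
\big(y+\theta^ad_y^a,\ s+\theta^ad_s^a,\ (1-\theta^a)\mu\big)\in\mathcal N. \tag{3}
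$$

STEP 4 **(update)** Let $(y^{k+1},s^{k+1},\mu_{k+1})$ be the triplet in (3). Stop if $\mu_{k+1}\le\mu_\infty$. Otherwise increase $k$ by one and return to STEP 1. □

We make two comments on STEP 3.

First, it covers both rules of [9]. One takes the larger of $\hat\theta$ and a step found by backtracking, and the other takes the largest step satisfying (3). The proof of [9, Lemma 6] uses that the backtracked step satisfies (3). The printed test does not guarantee this: it measures an unsigned distance to the boundary, and it divides the new products by $\mu$ instead of $(1-\theta)\mu$.

The correction is necessary. Take $n=1$, the equation $y-s=1$, and $(y^0,s^0,\mu_0)=(2,1,2)$, which dominates the solution $(1,0)$. The corrector direction vanishes, and $d_y^a=d_s^a=-2/3$. At $\theta=1$ the printed test examines the value $2/9\in(\nu,\nu^{-1})$ and accepts it. The algorithm would then stop with $\mu_1=0$ at $(4/3,1/3)$, which is not a solution.

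Second, if $\eta=0$ then $\theta^a=1$, and Lemma 6 shows that the algorithm stops at an exact solution with $\mu_{k+1}=0$. In that case we regard the sequence as constant from then on.

## 3 Polynomial complexity and global convergence

For $y,s>0$ put $\delta=\sqrt{s/y}$. We begin with the standard scaled form of monotonicity, see [4] and [6].

**Lemma 2** *If $y,s>0$ and $Qu+Rv=0$, then*

$$
\|\delta u\|^2+\|\delta^{-1}v\|^2\le\Big\|\frac{su+yv}{\sqrt{ys}}\Big\|^2 .
$$

*In particular, the square linear system (2) is nonsingular.*

**Proof.** The right-hand side is $\|\delta u+\delta^{-1}v\|^2$, and its cross term $2u^Tv$ is nonnegative by (1). If also $su+yv=0$, the inequality forces $u=v=0$. □

**Analysis of the Corrector step** The corrector moves the products $y_is_i/\mu$ away from the ends of $[\nu,\nu^{-1}]$. The argument is that of [9, Lemma 2].

**Lemma 3** *If STEP 1 starts in $\mathcal N$, it ends at a triplet $(y,s,\mu)\in\mathcal N$ with*

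$$
(\nu+\sigma)\mu e\le ys\le(\nu^{-1}-\sigma)\mu e. \tag{4}
$$

**Proof.** Let $\xi=ys/\mu$ before the step. The function $t+t^{-1}-2$ is at most $(1-\nu)^2/\nu$ on $[\nu,\nu^{-1}]$, so Lemma 2 gives

$$
2\|d_y^cd_s^c\|_\infty\le\|\delta d_y^c\|^2+\|\delta^{-1}d_s^c\|^2\le\mu\sum_i\frac{(1-\xi_i)^2}{\xi_i}\le\frac{n\mu(1-\nu)^2}{\nu}.
$$

Hence $\theta^c(1-\nu)\ge\min\{1-\nu,\nu/n\}=\nu/n$. For $\theta\in[0,\theta^c]$, (2) yields

$$
\frac{(y+\theta d_y^c)(s+\theta d_s^c)}{\mu}=\big[(1-\theta)\xi+\theta e\big]+\theta^2\,\frac{d_y^cd_s^c}{\mu}.
$$

Each component of the bracket lies in $[\nu,\nu^{-1}]$, at distance at least $\theta(1-\nu)$ from both ends. By the definition of $\theta^c$, the last term changes it by at most $\theta(1-\nu)/2$. The products therefore stay positive, and by continuity so do both factors. At $\theta=\theta^c$ the remaining distance is at least $\nu/(2n)\ge\sigma$. Finally, the step does not change $Qy+Rs$. □

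**Analysis of the Predictor step** The next lemma is our main estimate. It is usual to shift an infeasible Newton direction into the kernel of $(Q\ \ R)$ by a multiple of $(y^0-y^*,s^0-s^*)$, as in [9] or, recently, [5, § 4.5]. We use instead the error of the full Newton point, whose equation has a quadratic right-hand side.

**Lemma 4** *Let $(y,s,\mu)\in\mathcal N$. Let $\bar y,\bar s\in\mathbb R^n$, of arbitrary signs, satisfy $Q\bar y+R\bar s=h$ and $\bar y\bar s=0$. Then*

$$
\frac{\|d_y^ad_s^a\|_\infty}{\mu}\le\frac{\varepsilon+\varepsilon^2}{\nu},\qquad\text{where}\quad\varepsilon=\frac{\|(y-\bar y)(s-\bar s)\|}{\mu}.
$$

**Proof.** Set $u=y+d_y^a-\bar y$ and $v=s+d_s^a-\bar s$. From (2) and $\bar y\bar s=0$,

$$
Qu+Rv=0,\qquad su+yv=ys-s\bar y-y\bar s=(y-\bar y)(s-\bar s).
$$

Since $ys\ge\nu\mu e$, Lemma 2 bounds every component of $\delta u$ and $\delta^{-1}v$ by $\varepsilon\sqrt{\mu/\nu}$ in absolute value.

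Fix an index $i$ and put $w=\sqrt{y_is_i}\le\sqrt{\mu/\nu}$. By (2), the numbers $(\delta d_y^a)_i$ and $(\delta^{-1}d_s^a)_i$ add up to $-w$. If $\bar y_i=0$, the first equals $t-w$ with $t=(\delta u)_i$. Otherwise $\bar s_i=0$, and the second equals $t-w$ with $t=(\delta^{-1}v)_i$. In both cases the other number is $-t$, so

$$
|(d_y^ad_s^a)_i|=|t(w-t)|\le(\varepsilon+\varepsilon^2)\,\mu/\nu. \qquad\square
$$

To estimate $\varepsilon$ we need one more consequence of (1). The comparison point in its proof is classical for infeasible methods, see [12] and compare [2, Lemma 3.2].

**Lemma 5** *Let $(y^*,s^*)$ solve (LCP), and let $\rho\ge1$ satisfy $(y^*,s^*)\le\rho(y^0,s^0)$. Then, for every $(y,s,\mu)\in\mathcal N$,*

$$
s^Ty^*+y^Ts^*\le2\rho n\mu/\nu .
$$

**Proof.** Put $\tau=\mu/\mu_0$, $\kappa=\tau/\rho+1-\tau\ge1/\rho$, and

$$
(\tilde y,\tilde s)=\tau(y^0,s^0)+(1-\tau)(y^*,s^*)\ \ge\ \kappa\,(y^*,s^*).
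$$

For each $i$, one of $y_i^*,s_i^*$ vanishes, so $y^0s^*+s^0y^*\le\rho\,y^0s^0$. Consequently

$$
\tilde y\tilde s\le\big(\tau^2+\tau(1-\tau)\rho\big)y^0s^0=\rho\kappa\tau\,y^0s^0\le\rho\kappa\,\nu^{-1}\mu e .
$$

Now $Q\tilde y+R\tilde s=h-\mu b=Qy+Rs$, so (1) gives $(y-\tilde y)^T(s-\tilde s)\ge0$. Therefore

$$
\kappa(s^Ty^*+y^Ts^*)\le s^T\tilde y+y^T\tilde s\le y^Ts+\tilde y^T\tilde s\le(1+\rho\kappa)\,n\mu/\nu .
$$

Use $1\le\rho\kappa$ and divide by $\kappa$. □

As in [9, Lemma 6], the margin (4) makes the step $\hat\theta$ safe.

**Lemma 6** *Let $(y,s,\mu)\in\mathcal N$ satisfy (4). If $\eta>0$, then (3) holds for $\theta^a=\hat\theta$. If $\eta=0$, then $(y+d_y^a,s+d_s^a)$ solves (LCP). In both cases*

$$
\hat\theta\ge\frac1{1+\sqrt\eta}\qquad\text{and}\qquad1-\hat\theta\le\eta. \tag{5}
$$

**Proof.** The number $\hat\theta\in(0,1]$ solves $\eta\theta^2=1-\theta$. This gives the second bound in (5), and the first follows from $\sqrt{1+4\eta}\le1+2\sqrt\eta$. For $\theta\in[0,\hat\theta]$, (2) yields

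$$
(y+\theta d_y^a)(s+\theta d_s^a)=(1-\theta)ys+\theta^2d_y^ad_s^a,
$$

where $\theta^2\|d_y^ad_s^a\|_\infty=\eta\theta^2\sigma\mu\le(1-\theta)\sigma\mu$. By (4), the products lie between $\nu(1-\theta)\mu$ and $\nu^{-1}(1-\theta)\mu$. By continuity, both factors stay positive while $\theta<1$. Moreover,

$$
Q(y+\theta d_y^a)+R(s+\theta d_s^a)=h-(1-\theta)\mu b.
$$

If $\eta>0$, then $\hat\theta<1$ and (3) follows. If $\eta=0$, let $\theta\to1$. □

By Lemmas 3 and 6, the algorithm is well defined, and its iterates stay in $\mathcal N$ unless it stops at an exact solution.

**Theorem 7** *Suppose (LCP) has a solution $(y^*,s^*)$, and let $\rho\ge1$ satisfy $(y^*,s^*)\le\rho(y^0,s^0)$. Put $K=\rho\,n\sqrt n/\nu^3$. Then:*

*(i) If $\mu_\infty>0$, (PCIP) stops after at most $\lceil4KL\rceil$ iterations, where $L=\log_2(\mu_0/\mu_\infty)$.*

*(ii) If $\mu_\infty=0$, then $\mu_k\to0$, $y^ks^k\to0$ and $h-Qy^k-Rs^k\to0$.*

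**Proof.** Apply Lemma 4 at the corrected point, with $(\bar y,\bar s)=(y^*,s^*)$. By Lemma 5,

$$
\varepsilon\mu\le\|ys-sy^*-ys^*\|_1\le y^Ts+s^Ty^*+y^Ts^*\le3\rho n\mu/\nu .
$$

As $\rho n/\nu\ge10$, we have $\varepsilon+\varepsilon^2\le10(\rho n/\nu)^2$, and so $\eta\le10\sqrt2\,K^2\le15K^2$. Since $K\ge1000$, (5) gives

$$
\theta^a\ge\hat\theta\ge\frac1{1+\sqrt{15}\,K}\ge\frac1{4K}.
$$

Thus $\mu_k\le(1-\frac1{4K})^k\mu_0\le2^{-k/(4K)}\mu_0$, which proves (i). Statement (ii) follows because $0\le y^ks^k\le\nu^{-1}\mu_ke$ and $h-Qy^k-Rs^k=\mu_kb$. □

## 4 Asymptotic rate of convergence

We now apply Lemma 4 with a point $(\bar y,\bar s)$ at distance $O(\mu)$ from the iterate. Since its signs are unrestricted, we can find it by solving linear equations.

**Lemma 8** *If (LCP) has a strictly complementary solution, there is a constant $C$ such that $\|d_y^ad_s^a\|_\infty\le C\mu^2$ at every $(y,s,\mu)\in\mathcal N$.*

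**Proof.** Let $(y^*,s^*)$ be strictly complementary. As $(y^0,s^0)>0$, Lemma 5 applies to it for some $\rho\ge1$. Define a linear map of $\mathbb R^{2n}$ by

$$
T(y,s)=(s^*y+y^*s,\ Qy+Rs),
$$

and let $T^+$ be its pseudoinverse. We have $T(y^*,s^*)=(0,h)$. For $(y,s,\mu)\in\mathcal N$, the vector

$$
g=T(y,s)-T(y^*,s^*)=(s^*y+y^*s,\ -\mu b)
$$

lies in the range of $T$, so $TT^+g=g$. Its first block is nonnegative, so Lemma 5 gives $\|g\|\le(2\rho n/\nu+\|b\|)\mu$.

Set $(\bar y,\bar s)=(y,s)-T^+g$. Then $T(\bar y,\bar s)=(0,h)$, that is,

$$
s^*\bar y+y^*\bar s=0,\qquad Q\bar y+R\bar s=h .
$$

For each $i$, exactly one of $y_i^*,s_i^*$ is nonzero, so the first equation implies $\bar y\bar s=0$. Both $\|y-\bar y\|$ and $\|s-\bar s\|$ are at most $c\mu$, where $c=\|T^+\|(2\rho n/\nu+\|b\|)$. Lemma 4 therefore applies with $\varepsilon\le c^2\mu$, and we may take $C=c^2(1+c^2\mu_0)/\nu$. □

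The complete result follows. Under the domination hypothesis, it is [9, Theorem 9].

**Theorem 9** *Suppose the monotone problem (LCP) has a solution, and let $(y^k,s^k,\mu_k)$ be generated by (PCIP) as stated in § 2. Then:*

*(i) If $\mu_\infty>0$ and $(y^0,s^0)$ dominates a solution, the algorithm stops after at most $\lceil4\nu^{-3}n\sqrt n\,L\rceil$ iterations, where $L=\log_2(\mu_0/\mu_\infty)$. For fixed $\nu$, this is $O(n\sqrt nL)$.*

*(ii) If $\mu_\infty=0$, the gap $y^ks^k$ and the residual $h-Qy^k-Rs^k$ converge to zero.*

*(iii) If $\mu_\infty=0$ and some solution is strictly complementary, then $\mu_k\to0$ Q-quadratically.*

**Proof.** Statement (i) is Theorem 7(i) with $\rho=1$. Since $(y^0,s^0)>0$, every solution admits some finite $\rho$, so Theorem 7(ii) gives (ii) and $\mu_k\to0$. For (iii), combine (5) with Lemma 8 at the corrected point:

$$
\mu_{k+1}\le(1-\hat\theta)\mu_k\le\eta\mu_k=\frac{\|d_y^ad_s^a\|_\infty}{\sigma}\le\frac C\sigma\,\mu_k^2. \qquad\square
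$$

## 5 Concluding remarks

The complexity and the rate of (PCIP) come from the same inequality, Lemma 4, used with $\varepsilon=O(n)$ for the first and with $\varepsilon=O(\mu)$ for the second. The proof needs no reordering of variables, no separate study of the large components of the direction, and no error bound for systems of inequalities. It also shows the effect of a starting point that fails to dominate a solution: the iteration bound is multiplied by the factor $\rho$ of Theorem 7.
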